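\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Loid}{\mathbb{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Dom}{\mathcal{B}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\one}{\mathbf{1}}

\title{Radius-Free and Minimax Optimal Generalization Bounds\\ for Hyperbolic Ordinal Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hyperbolic ordinal embedding (HOE) places $N$ entities in hyperbolic space using $S$ noisy triplet comparisons. Its known generalization bounds grow with the radius of the embedding or with its dimension. We show that neither dependence is needed when the loss is applied to hyperbolic distances. For every monotone $L$-Lipschitz loss with range $B$, the excess risk is $O((L+B)\sqrt{N/S})$, for every data distribution, in every dimension, and with no restriction on the radius. The proof represents any finite hyperbolic metric as a random tree, with an additive error whose law is the same for all pairs of points and all configurations. We also determine, up to absolute constants, the minimax excess risk over such losses for HOE with and without the $\cosh$ transformation of distances, and for the two corresponding Euclidean models. It follows that the exponential factor in the bound of Suzuki et al.\ (2021) is unavoidable in high dimension under the $\cosh$ transformation and disappears without it. Euclidean embedding, in contrast, has no bound that is free of both radius and dimension.
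\end{abstract}

\section{Introduction}
In ordinal embedding we observe answers to questions of the form ``is $i$ closer to $j$ or to $k$?'' and look for points in a metric space that predict further answers. Hyperbolic space is a natural choice for hierarchical data, because it contains a rescaled, almost undistorted copy of every finite tree \citep{sarkar}. This has motivated hyperbolic ordinal embedding (HOE) \citep{suzuki19,tabaghi} as an alternative to Euclidean ordinal embedding (EOE). Accurate copies of a tree need a large radius, so it matters how much data a large radius costs.

\citet{suzuki21} gave the first answer. They considered $N$ entities in a ball of radius $R$, $S$ uniformly sampled triplets, and an $L$-Lipschitz loss applied to differences of the hyperbolic cosines of distances. Their excess risk bound has leading term of order $L\exp(2R)\sqrt{N\ln N/S}$. The Euclidean bound of \citet{jain} has $R^2$ in place of $\exp(2R)$, and the gap was interpreted as the price of exponential volume growth. Later methods avoid the exponential, but pay either an extra factor $\sqrt N$ together with a polynomial in $R$ \citep{suzuki23}, or a factor depending on the dimension \citep{alon}.

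In this paper we show that volume growth carries no such price. If a monotone Lipschitz loss of bounded range is applied to the distances themselves, the excess risk is $O(\sqrt{N/S})$ over the whole of hyperbolic space, whatever its dimension. Points on a line already require this rate. We complement the result with lower bounds, which locate the source of the exponential factor in the $\cosh$ transformation and show that Euclidean space does not enjoy the same guarantee.

The obstacle to proving this is that norm-based arguments need a bounded domain and parameter counting needs a bounded dimension. We instead round a hyperbolic configuration to a random tree. Trees have complexity $O(N)$ regardless of their size. Because we know the law of the rounding error exactly, we can undo its effect at the cost of a constant factor.

\subsection{Our Contributions}
Theorem~\ref{thm:upper} gives, to our knowledge, the first excess risk bound of order $\sqrt{N/S}$ for HOE that depends on neither radius nor dimension. For the $\cosh$ model it removes the logarithm and the uniform sampling assumption from the radius-$R$ bound of \citet{suzuki21}. Theorem~\ref{thm:lower} is a matching lower bound for all $N$, $S$, radii and dimensions, valid for every estimator under their data assumptions. Theorem~\ref{thm:mean} treats their additional constraint on the average radius, so that up to absolute constants their main theorem is matched or improved in every regime.

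\subsection{Related Work}
Gramian matrices underlie the bounds for EOE \citep{jain}, for HOE \citep{suzuki21}, and for graph embedding with negative sampling \citep{suzuki21b}. For labelled pairs in a general metric space, \citet{suzuki23} proved a bound of order $LRN/\sqrt S$ for untransformed distances, and faster rates under a variance condition. \citet{rawal} obtained minimax rates for a different task, identifying a path in a hierarchy from a given representation.

For the zero-one loss, \citet{alon} showed that Euclidean triplet comparisons in dimension $D$ have VC dimension $\Theta(N\min\{D,N\})$. The dimension-dependent part of Theorem~\ref{thm:upper} is a routine adaptation of their argument. \citet{avdiukhin} proved a linear bound for triplets labelled by a hierarchical clustering. The work closest to ours in method is that of \citet{arvanitakis}. They proved that Euclidean comparisons with multiplicative margin $1+\alpha$, $\alpha\le1$, have VC dimension $O(N/\alpha^2)$, by projecting onto a random line. We share their strategy of rounding to a class of complexity $O(N)$. Our rounding is to trees, and it controls arbitrary monotone Lipschitz losses in hyperbolic space.

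\citet{gromov} approximated $N$ points of a hyperbolic space by one tree with additive error $O(\ln N)$, and \citet{gartland} studied stochastic bi-Lipschitz embeddings of hyperbolic spaces into trees. We need an additive error of fixed law. Our construction uses the negative type property of the hyperbolic metric \citep{faraut,robertson}, a computation in the spirit of kernels of hyperbolic type \citep{monod}, and the exponential clocks used for random hierarchical partitions \citep{nagel,roy}. The use of Grothendieck's inequality to avoid logarithms is due to \citet{srebro}.

\section{Preliminaries}
\paragraph{Notation}
We write $[N]=\{1,\dots,N\}$ and $a\wedge b=\min\{a,b\}$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ always denote the Euclidean inner product and norm. The relation $a\lesssim b$ means $a\le cb$ for an absolute constant $c$. A \emph{pair} is a two-element subset of $[N]$. Throughout, $N\ge3$, $D,S\ge1$ and $\delta\in(0,1)$.

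\subsection{Ordinal Embedding}
A \emph{triplet} is a tuple $t=(i,j,k)$ of distinct elements of $[N]$ with $j<k$. A \emph{comparison} is a triplet with a label $y\in\{-1,+1\}$, where $y=+1$ reports that $i$ is farther from $j$ than from $k$. From comparisons $(t_s,y_s)_{s=1}^S$ we choose a \emph{configuration} $z=(z_1,\dots,z_N)$ of points in a metric space with distance $d$. We abbreviate $d(z_i,z_j)$ to $d_{ij}$, or to $d_e$ when $e=\{i,j\}$.

\subsection{Hyperbolic Space}
We use the hyperboloid
\[
\Loid^D=\bigl\{x=(x^0,\vec x)\in\Real\times\Real^D:\ x^0=\sqrt{1+\|\vec x\|^2}\bigr\},
\qquad \cosh d(x,x')=x^0x'^0-\langle\vec x,\vec x'\rangle .
\]
Its origin is $o=(1,0)$. The point at distance $r$ from $o$ in the unit direction $u$ is $(\cosh r,u\sinh r)$. In $\Real^D$ we put $o=0$. Both spaces are of \emph{negative type}: for any finitely many points $x_n$ there are Euclidean vectors $q_n$ with
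\begin{equation}\label{eq:neg}
d(x_i,x_j)=\|q_i-q_j\|^2\quad\text{for all }i,j.
\end{equation}
See \citet{schoenberg} for $\Real^D$, and \citet{faraut} or \citet{robertson} for $\Loid^D$.

\subsection{HOE and EOE}
A \emph{model} consists of a space and a transformation $f$ of distances. We study the four models below. The last column defines a function $\omega$ that enters our bounds.
\begin{center}
\begin{tabular}{llll}
\toprule
Model & Space & $f(x)$ & $\omega(R)$\\
\midrule
Distance HOE \citep{suzuki19} & $\Loid^D$ & $x$ & $\tanh R$\\
Cosh HOE \citep{suzuki21} & $\Loid^D$ & $\cosh x$ & $\sinh^2R$\\
Distance EOE & $\Real^D$ & $x$ & $R$\\
Squared EOE \citep{jain} & $\Real^D$ & $x^2$ & $R^2$\\
\bottomrule
\end{tabular}
\end{center}
The hypothesis of a configuration is $h_z(i,j,k)=f(d_{ij})-f(d_{ik})$. Fix a nondecreasing $L$-Lipschitz loss $\ell:\Real\to\Real$, with $L>0$. The expected and empirical risks of a real function $h$ on triplets are
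\[
\Risk(h)=\E\,\ell(-y\,h(t)),\qquad \hat\Risk(h)=\frac1S\sum_{s=1}^S\ell(-y_sh(t_s)).
\]
Given a set $\Dom$ of configurations, the \emph{excess risk} of $h$ is $\mathcal E(h)=\Risk(h)-\inf_{z\in\Dom}\Risk(h_z)$. Since $\Dom$ may be unbounded, we work with \emph{$\varepsilon$-minimizers}, that is, $\hat z\in\Dom$ with $\hat\Risk(h_{\hat z})\le\inf_{z\in\Dom}\hat\Risk(h_z)+\varepsilon$.

\section{Finite Sample Upper and Lower Bounds for HOE}
\subsection{Assumptions on Data Generation}
The comparisons are always independent and identically distributed. Our main upper bound needs nothing more. Our lower bound holds even in the following narrower setting of \citet{suzuki21}.

\begin{assumption}\label{ass:link}
The triplet is uniformly distributed, and $\Prob[y=+1\mid t=(i,j,k)]=F(\Delta_{ij}-\Delta_{ik})$. Here $F:\Real\to[0,1]$ is a link function and $\Delta$ is a dissimilarity that takes different values on different pairs.
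\end{assumption}

\subsection{Restriction on Representation Domain}
\begin{definition}
For $R\in(0,\infty]$, let $\Dom_R$ consist of the configurations with $d(o,z_n)\le R$ for all $n$. In hyperbolic space, let $\Dom_R^C$ consist of those $z\in\Dom_R$ with $\frac1N\sum_n\cosh^2d(o,z_n)\le\cosh^2C$. The \emph{range} of $\ell$ on a nonempty set $\Dom$ is
\[
B=\sup\ell(-y\,h_z(t))-\inf\ell(-y\,h_z(t)),
\]
where both extrema run over $z\in\Dom$, all triplets $t$, and both labels $y$.
\end{definition}
We assume $0<B<\infty$. The value $R=\infty$ means that there is no restriction. In that case $\omega=1$ for distance HOE and $\omega=\infty$ for the other models. For $\Dom\subset\Dom_R$ with $R$ finite, the triangle inequality gives
\begin{equation}\label{eq:range}
B\le 2L\,(f(2R)-f(0)).
\end{equation}

\subsection{Main Result: Minimax Generalization Error}
The difficulty of each model is governed by
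\[
\Lambda=\min\bigl\{B+L\,\omega(R),\ B\sqrt{D\wedge N}\bigr\}.
\]

\begin{theorem}\label{thm:upper}
There is an absolute constant $c$ such that, for each of the four models, every nonempty $\Dom\subset\Dom_R$ and every data distribution, with probability at least $1-\delta$ every $\varepsilon$-minimizer satisfies
\[
\mathcal E(h_{\hat z})\le c\,\Lambda\sqrt{\frac NS}+B\sqrt{\frac{2\ln(1/\delta)}S}+\varepsilon .
\]
In particular, for distance HOE the first term is at most $c\,(B+L)\sqrt{N/S}$, for every $D$ and every $R\le\infty$.
\end{theorem}

The next theorem covers every pair $(L,B)$ that \eqref{eq:range} permits.

\begin{theorem}\label{thm:lower}
Take any of the four models, let $\Dom=\Dom_R$ with $R<\infty$, and let $L,B>0$ satisfy \eqref{eq:range}. Consider the ramp loss $\ell(x)=\min\{B,\max\{0,B/2+Lx\}\}$, whose range on $\Dom$ is $B$. For every estimator that maps $S$ comparisons to a real function $\hat h$ on triplets, there is a distribution satisfying Assumption~\ref{ass:link} under which
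\[
\E\,\mathcal E(\hat h)\ge2^{-14}\min\Bigl\{B,\ \Lambda\sqrt{N/S}\Bigr\}.
\]
\end{theorem}

The excess risk of a configuration in $\Dom$ never exceeds $B$, and $B\le\Lambda$. Integrating the tail bound of Theorem~\ref{thm:upper} therefore shows that the two theorems match up to an absolute factor. For the domain $\Dom_R^C$ we have a further bound.

\begin{theorem}\label{thm:mean}
Consider cosh HOE with $\Dom=\Dom_R^C$ and uniformly distributed triplets. With probability at least $1-\delta$, every $\varepsilon$-minimizer satisfies
\[
\mathcal E(h_{\hat z})\le cL\cosh(2C)\sqrt{\frac NS}
+c\min\Bigl\{B\sqrt{\frac NS},\ L\cosh(2C)\frac{N\ln N}S\Bigr\}
+B\sqrt{\frac{2\ln(1/\delta)}S}+\varepsilon,
\]
where $c$ is an absolute constant.
\end{theorem}

\begin{remark}
In the setting of Theorem~\ref{thm:mean}, the main theorem of \citet{suzuki21} gives a bound of order
\[
L\cosh(2C)\Bigl(\sqrt{\frac{N\ln N}S}+\frac{N\ln N}S\Bigr)+B\sqrt{\frac{\ln(2/\delta)}S}.
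\]
Theorem~\ref{thm:mean} removes the first logarithm in all cases, and the second whenever $B\lesssim L\cosh(2C)$.
\end{remark}

\begin{remark}
For unbounded losses such as the hinge loss of \citet{suzuki19}, \eqref{eq:range} gives $B\le4LR$, and $\tanh R\le R$. So distance HOE has excess risk $O(LR\sqrt{N/S})$. This is smaller by a factor $\sqrt N$ than the order of the global bound that \citet{suzuki23} proved for pairs.
\end{remark}

Our analysis also bounds the prediction error of any hyperbolic configuration, whichever objective produced it.

\begin{corollary}\label{cor:margin}
Fix $\gamma>0$ and let $h_z(i,j,k)=d_{ij}-d_{ik}$. With probability at least $1-\delta$, every $z\in(\Loid^D)^N$ satisfies
\[
\Prob[y\,h_z(t)\le0]\le\frac{\#\{s:y_sh_z(t_s)<\gamma\}}S
+c\Bigl(1+\frac1\gamma\Bigr)\sqrt{\frac NS}+\sqrt{\frac{\ln(1/\delta)}{2S}} .
\]
\end{corollary}
\begin{proof}
The loss $\ell(x)=\min\{1,\max\{0,1+x/\gamma\}\}$ lies between $\one[x\ge0]$ and $\one[x>-\gamma]$. It has $L=1/\gamma$ and $B=1$. Apply \eqref{eq:onesided} and \eqref{eq:free} from the Supplementary Materials.
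\end{proof}

\subsection{Comparison between EOE and HOE}
Substituting the four functions $\omega$ into Theorems~\ref{thm:upper} and~\ref{thm:lower} gives the following.

\begin{corollary}\label{cor:compare}
Let $\Dom=\Dom_R$ with $1\le R<\infty$, take the ramp loss with $L=B=1$, and let $0<\alpha<2^{-14}$. The number of comparisons necessary and sufficient for worst-case expected excess risk $\alpha$ is $\Theta(KN/\alpha^2)$, where $K$ is as follows.
\begin{center}
\begin{tabular}{cccc}
\toprule
Distance HOE & Cosh HOE & Distance EOE & Squared EOE\\
\midrule
$1$ & $\exp(4R)\wedge D\wedge N$ & $R^2\wedge D\wedge N$ & $R^4\wedge D\wedge N$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\begin{remark}
The two hyperbolic models use the same ball, so its volume cannot explain the difference between them. With the same loss and untransformed distances, HOE needs fewer comparisons than EOE, by a factor of order $R^2\wedge D\wedge N$.

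This saving does not reduce the ability to fit trees. Suppose that $\Delta$ is a weighted tree metric without ties and that each label is wrong with probability $p<1/2$. \citet{suzuki21} showed that some configuration in $\Loid^2$ orders all triplets correctly with distance margin $1$. Its risk under the loss $\min\{1,\max\{0,1+x\}\}$ is $p$. By Theorem~\ref{thm:upper}, unconstrained distance HOE in any dimension $D\ge2$ has risk at most $p+\varepsilon+O(\sqrt{(N+\ln(1/\delta))/S})$, independently of the depth, degrees and edge weights of the tree.
\end{remark}

\subsection{Limitation}
We have not optimized the absolute constants, so for cosh HOE the explicit bound of \citet{suzuki21} can be numerically smaller at moderate $N$. Optimality refers to the worst case over distributions and over losses with given $L$ and $B$. A particular loss or a low-noise condition may allow faster rates, as in \citet{suzuki23}. Corollary~\ref{cor:compare} compares estimation errors at a fixed additive margin, and does not say which space approximates given data better. Finally, we do not address the computational cost of minimizing the empirical risk.

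\section{Proof Techniques}
This section describes the proof of the radius-free bound for distance HOE. Full proofs of all results are in the Supplementary Materials.

\subsection{Difficulty and Our Solution}
The usual first step is to remove the loss by the contraction inequality and bound the Rademacher complexity of the hypotheses. That complexity grows linearly in $R$ even for points on one geodesic, so the loss has to be kept. Replacing a configuration by its Gromov tree does not work either, since the resulting error does not decrease with $S$. We use a random tree, which turns the approximation error into a convolution of the loss with a known density. We then recover the original loss from the convolved one.

\subsection{Representation of Hyperbolic Distances by Random Trees}
A set $A\subset[N]$ \emph{separates} a pair if it contains exactly one of its elements.

\begin{definition}\label{def:tree}
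A \emph{tree function} is a function on pairs of the form
\[
T_{ij}=w_i+w_j+U_{ij},\qquad U_{ij}=\max\{u_A:\ A\in\mathcal A\text{ separates }\{i,j\}\},
\]
where $w\in\Real^N$, the family $\mathcal A$ of subsets of $[N]$ separates every pair, and the reals $u_A$ are distinct.
\end{definition}
The function $U$ satisfies the ultrametric inequality. Hence, up to an additive constant, $T$ is the distance between the leaves of a weighted tree.

\begin{lemma}\label{lem:round}
For every $z\in(\Loid^D)^N$ there is a random tree function $T$ such that, for each pair $e$, the error $T_e-d_e$ has the law of $-2\ln E$, where $E$ is a standard exponential variable.
\end{lemma}

The errors at different pairs are dependent, but we will need only their marginal laws. For a bounded family of vectors $a(\theta)\in\Real^S$, define the Rademacher complexity
\[
\Rad[a_s(\theta)]=\E_\sigma\sup_\theta\frac1S\sum_{s=1}^S\sigma_sa_s(\theta),
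\]
where the $\sigma_s$ are independent uniform signs. Tree functions have small complexity when composed with a monotone function or with a periodic one.

\begin{lemma}\label{lem:tree}
Fix pairs $e_s,e'_s$ for $s\in[S]$, and let $T,T'$ range over all tree functions.
\begin{enumerate}
\item[(i)] If $\ell$ is continuous and nondecreasing with values in an interval of length $B$, then $\Rad[\ell(T_{e_s}-T'_{e'_s})]\lesssim B\sqrt{N/S}$.
\item[(ii)] If $\psi$ is $1$-Lipschitz and $4\pi$-periodic, then $\Rad[\psi(T_{e_s}-T'_{e'_s})]\lesssim\sqrt{N/S}$.
\end{enumerate}
\end{lemma}

\subsection{Decomposition of the Loss into Two Scales}
If two distances are rounded with independent trees, their difference is perturbed by $W=2\ln(E'/E)$, where $E,E'$ are independent standard exponentials. This is a logistic variable, with
\begin{equation}\label{eq:logistic}
\Prob[W\le x]=\frac1{1+\exp(-x/2)},\qquad
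\E\cos\frac W2=\frac{\pi}{\sinh\pi}>\frac14,\qquad \E\sin\frac W2=0 .
\end{equation}
The middle identity is $|\Gamma(1+\sqrt{-1})|^2=\pi/\sinh\pi$. The smoothed loss controls increments of $\ell$ over long intervals, and a point moving on a circle controls increments over short ones.

\begin{lemma}\label{lem:scales}
Let $\ell$ be bounded, nondecreasing and $L$-Lipschitz. Put $\tilde\ell(x)=\E\,\ell(x+W)$ and
\[
\Psi(x)=\bigl(4\tilde\ell(x),\ \pi L\cos(x/2),\ \pi L\sin(x/2)\bigr).
\]
Then $|\ell(x)-\ell(x')|\le\|\Psi(x)-\Psi(x')\|$ for all $x,x'\in\Real$.
\end{lemma}

\subsection{Proof Sketch of Theorem~\ref{thm:upper}}
By Lemma~\ref{lem:scales} and vector contraction, it is enough to bound the complexity of the three coordinates of $\Psi$ evaluated at $d_{e_s}-d_{e'_s}$. By Lemma~\ref{lem:round}, each coordinate is a constant multiple of an average over two random trees. Lemma~\ref{lem:tree}(i) bounds the first by $O(B\sqrt{N/S})$, and Lemma~\ref{lem:tree}(ii) bounds the other two by $O(L\sqrt{N/S})$. The remaining cases of the theorem follow from Grothendieck's inequality and from counting sign patterns.

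\section{Conclusion}
With a bounded monotone Lipschitz loss on distances, HOE generalizes from $O(N)$ comparisons, however large its radius and dimension are. The matching lower bounds show that an exponential dependence on the radius arises from combining the $\cosh$ transformation with high dimension, and that high-dimensional EOE must pay polynomially for its radius. For such losses, distance HOE therefore needs no restriction on the radius to attain the optimal worst-case rate.

\clearpage
\appendix
\section*{Supplementary Materials}

\section{Standard Tools}
We use the following known facts.
\begin{description}
\item[(F1) Averages.] If each vector of one family is the expectation of a random vector from a second family, then the first family has no larger Rademacher complexity than the second. This is Jensen's inequality.

\item[(F2) Vector contraction \citep{maurer}.] Let $b_s(\theta)\in\Real^k$. If $|a_s(\theta)-a_s(\theta')|\le\|b_s(\theta)-b_s(\theta')\|$ for all $s,\theta,\theta'$, then $\Rad[a_s(\theta)]\le\sqrt2\sum_{r=1}^k\Rad[b_{s,r}(\theta)]$.

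\item[(F3) VC classes \citep{bartlett,vershynin}.] A subset of $\{0,1\}^S$ of VC dimension at most $V$ has complexity $\lesssim\sqrt{V/S}$. Consequently, if all $a_s(\theta)$ lie in one interval of length $B$, and the vectors $(\one[a_s(\theta)>r])_s$, over all $\theta$ and $r$, have VC dimension at most $V$, then $\Rad[a_s(\theta)]\lesssim B\sqrt{V/S}$. For this consequence, take $r$ uniform in the interval and use (F1).

\item[(F4) Warren's bound \citep{goldberg}.] Suppose that each coordinate of a binary vector is a Boolean combination of $O(1)$ polynomial inequalities of degree $O(1)$ in $p$ real parameters. Then the resulting family has VC dimension $O(p)$.

\item[(F5) Grothendieck's inequality \citep{vershynin}.] For a real $N\times N$ matrix $M$ and vectors $\alpha_i,\beta_j$ of norm at most one, $\sum_{i,j}M_{ij}\langle\alpha_i,\beta_j\rangle\le2\max_{a,b\in\{\pm1\}^N}a^\top Mb$.

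\item[(F6) Maxima \citep[Chapter~2]{blm}.] Let $X_1,\dots,X_n$ be possibly dependent.
(a) If each is a sum of $S$ independent uniform signs, then $\E\max_rX_r\le\sqrt{2S\ln n}$.
(b) If each is a sum of independent centred variables bounded in absolute value by $b$, and has variance at most $v$, then $\E\max_rX_r\le\sqrt{2v\ln n}+b\ln n$.
(c) If each is binomial with mean at most $\mu$, then $\E\max_rX_r\le2\mu+\ln n$, because $\E\exp X_r\le\exp(2\mu)$.
\end{description}

\section{Proof of Lemma~\ref{lem:round}}
\emph{Step 1: a Euclidean formula for $\exp d_{ij}$.}
By \eqref{eq:neg}, the matrix $(\exp(-d_{ij}))_{i,j}$ is a Gaussian kernel matrix. It is therefore positive semidefinite with unit diagonal, and $\exp(-d_{ij})=\langle p_i,p_j\rangle$ for some unit vectors $p_n$. Let $\mathbf b_1,\dots,\mathbf b_N$ be orthonormal, and define the concatenated vectors
\[
v_n=\frac{(\sqrt2\,\vec z_n,\ p_n,\ \mathbf b_n)}{\sqrt2\,z_n^0}.
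\]
They are unit vectors, since $2\|\vec z_n\|^2+2=2(z_n^0)^2$. For $i\ne j$,
\begin{equation}\label{eq:moebius}
z_i^0z_j^0\|v_i-v_j\|^2=2z_i^0z_j^0-2\langle\vec z_i,\vec z_j\rangle-\langle p_i,p_j\rangle
=2\cosh d_{ij}-\exp(-d_{ij})=\exp d_{ij}.
\end{equation}
In particular the $v_n$ are distinct, even if some of the $z_n$ coincide.

\emph{Step 2: cuts.}
Let $g$ be a standard Gaussian vector. For each nonempty proper subset $A$ of $[N]$, put
\[
\lambda_A=\sqrt{\pi/2}\int_\Real\Prob\bigl[\{n:\langle g,v_n\rangle>r\}=A\bigr]\,dr .
\]
The set inside the probability separates $\{i,j\}$ exactly when $r$ lies between $\langle g,v_i\rangle$ and $\langle g,v_j\rangle$. Hence
\begin{equation}\label{eq:cuts}
\sum_{A\text{ separates }\{i,j\}}\lambda_A=\sqrt{\pi/2}\;\E|\langle g,v_i-v_j\rangle|=\|v_i-v_j\|.
\end{equation}
Thus every $\lambda_A$ is finite, and $\mathcal A=\{A:\lambda_A>0\}$ separates every pair.

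\emph{Step 3: exponential clocks.}
Take independent standard exponentials $E_A$ for $A\in\mathcal A$. Set $u_A=-2\ln(E_A/\lambda_A)$ and $w_n=\ln z_n^0$. The $u_A$ are almost surely distinct, so they define a tree function $T$. By \eqref{eq:cuts}, the minimum of $E_A/\lambda_A$ over the sets separating $\{i,j\}$ is exponential with rate $\|v_i-v_j\|$. Write it as $E_{ij}/\|v_i-v_j\|$ with $E_{ij}$ standard exponential. Then \eqref{eq:moebius} gives
\[
T_{ij}=\ln z_i^0+\ln z_j^0+2\ln\|v_i-v_j\|-2\ln E_{ij}=d_{ij}-2\ln E_{ij}.
\]
This proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:tree}}
(i) A set $\{x:\ell(x)>r\}$ is empty, all of $\Real$, or a half-line $(\theta,\infty)$. By (F3), it suffices to show that the vectors $(\one[T_{e_s}-T'_{e'_s}>\theta])_s$, over all $T,T'$ and $\theta\in\Real$, have VC dimension $O(N)$. We use the description of trees as logarithmic limits of polynomials, familiar from tropical geometry \citep{speyer}.

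Fix $T,T',\theta$. After increasing $\theta$ slightly, the binary vector is unchanged and no $T_{e_s}-T'_{e'_s}$ equals $\theta$. For $\lambda>0$ put
\[
a_n=\exp(2\lambda w_n),\qquad \xi_n=\sum_{A\in\mathcal A:\,n\in A}\exp(\lambda u_A),\qquad
\Pi_{ij}=a_ia_j(\xi_i-\xi_j)^2 .
\]
The difference $\xi_i-\xi_j$ is a signed sum of $\exp(\lambda u_A)$ over the sets that separate $\{i,j\}$. Since the $u_A$ are distinct, one term dominates, and $(2\lambda)^{-1}\ln\Pi_{ij}\to T_{ij}$ as $\lambda\to\infty$. Define $a',\xi',\Pi'$ from $T'$ in the same way, and let $\kappa=\exp(2\lambda\theta)$. For large $\lambda$, our vector equals $(\one[\Pi_{e_s}-\kappa\Pi'_{e'_s}>0])_s$. Each coordinate is a polynomial inequality of degree five in the $4N+1$ parameters $(a,\xi,a',\xi',\kappa)$. Now apply (F4).

(ii) The quantity $T_{e_s}-T'_{e'_s}$ is a signed sum of six terms: two entries of $w$, two entries of $w'$, and $U_{e_s}$ and $U'_{e'_s}$. Reducing each term modulo $4\pi$ into $[0,4\pi)$ does not change the value of $\psi$, and that value is a $\sqrt6$-Lipschitz function of the six residues. By (F2) and (F3), it suffices to show that the threshold vectors of each residue have VC dimension $O(N)$.

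For an entry of $w$ or $w'$, these vectors have the form $(\one[n_s\in I])_s$ with fixed entities $n_s$ and $I\subset[N]$. Their VC dimension is at most $N$.

For $U$, and likewise for $U'$, they have the form $(\one[U_{e_s}\in I])_s$ with $I\subset\Real$. Suppose that $2(N-1)$ indices are shattered. Their pairs must be distinct, so they form a graph on $[N]$. Choose an inclusion-minimal vertex set $V$ with $|V|\ge2$ that spans at least $2(|V|-1)$ edges. Each nonempty proper subset $V'$ of $V$ spans at most $2(|V'|-1)$ edges. Therefore every partition of $V$ into $p\ge2$ parts is crossed by at least
\[
2(|V|-1)-2(|V|-p)=2(p-1)
\]
edges. By the Tutte--Nash-Williams theorem \citep{tutte}, this condition implies that $V$ has two edge-disjoint spanning trees $G_1$ and $G_2$.

A set that separates the ends of a path separates one of its edges. So for every $U$, the maximum of $U$ on each of $G_1$ and $G_2$ equals its maximum over all pairs in $V$. Some edge of $G_1$ thus has the same value of $U$ as some edge of $G_2$. The labelling that is $1$ on $G_1$ and $0$ on $G_2$ cannot be realized, a contradiction. Hence the VC dimension is less than $2(N-1)$.\qed

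\section{Proof of Lemma~\ref{lem:scales}}
Let $x<x'$. If $x'-x\le2\pi$, the last two coordinates of $\Psi$ alone give a distance of
\[
2\pi L\sin\frac{x'-x}4\ge L(x'-x)\ge\ell(x')-\ell(x),
\]
because $\sin u\ge2u/\pi$ on $[0,\pi/2]$.

Suppose that $x'-x>2\pi$. For every $r\in[x,x']$, the interval $(r-x',r-x)$ contains $(0,\pi)$ or $(-\pi,0)$. By \eqref{eq:logistic}, $W$ falls in each of these with probability $\frac12\tanh\frac\pi4>\frac14$. The loss is absolutely continuous with $\ell'\ge0$, so Fubini's theorem gives
\[
\tilde\ell(x')-\tilde\ell(x)=\int_\Real\ell'(r)\,\Prob[r-x'<W<r-x]\,dr\ge\frac14\bigl(\ell(x')-\ell(x)\bigr).
\]
In this case the first coordinate of $\Psi$ suffices.\qed

\section{Rademacher Complexity and Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\paragraph{Reduction.}
Let $H=\sup_{z\in\Dom,t}|h_z(t)|$. If $H<\infty$, replace $\ell(x)$ by $\ell(\min\{H,\max\{-H,x\}\})$, which changes no risk on $\Dom$. Whether or not $H$ is finite, $\ell$ is now nondecreasing and $L$-Lipschitz, and maps all of $\Real$ into an interval of length $B$.

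For $t_s=(i_s,j_s,k_s)$, let $e_s,e'_s$ be the pairs $\{i_s,j_s\}$ and $\{i_s,k_s\}$, in this order if $y_s=-1$ and in the opposite order otherwise. Then
\[
x_s(z):=-y_sh_z(t_s)=f(d_{e_s})-f(d_{e'_s}).
\]
Write $\Rad_\ell=\Rad[\ell(x_s(z))]$, with $z$ ranging over $\Dom$, and put $Z(z)=\Risk(h_z)-\hat\Risk(h_z)$. By symmetrization, both $\E\sup Z$ and $\E\sup(-Z)$ are at most $2\E\Rad_\ell$. Changing one comparison changes either supremum by at most $B/S$. By McDiarmid's inequality, each of the following holds with probability at least $1-\delta$:
\begin{align}
\sup Z&\le2\E\Rad_\ell+B\sqrt{\ln(1/\delta)/(2S)},\label{eq:onesided}\\
\sup Z+\sup(-Z)&\le4\E\Rad_\ell+B\sqrt{2\ln(1/\delta)/S}.\label{eq:twosided}
\end{align}
The excess risk of an $\varepsilon$-minimizer is at most $\varepsilon$ plus the left side of \eqref{eq:twosided}. It remains to show that $\Rad_\ell\lesssim\Lambda\sqrt{N/S}$. We prove three bounds, each valid for every sample.

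\paragraph{The radius-free bound.}
Consider distance HOE. Given $z$, let $T,T'$ be independent copies of the tree function from Lemma~\ref{lem:round}. For each $s$, the variable $Y_s=T_{e_s}-T'_{e'_s}$ has the law of $x_s(z)+W$. By \eqref{eq:logistic},
\[
\tilde\ell(x_s(z))=\E\,\ell(Y_s),\qquad
\cos\frac{x_s(z)}2=\frac{\sinh\pi}\pi\,\E\cos\frac{Y_s}2,\qquad
\sin\frac{x_s(z)}2=\frac{\sinh\pi}\pi\,\E\sin\frac{Y_s}2 .
\]
The same $(T,T')$ serves for all $s$, so (F1) applies. By Lemma~\ref{lem:tree}, the first of these three families has complexity $\lesssim B\sqrt{N/S}$ and the other two have complexity $\lesssim\sqrt{N/S}$. Lemma~\ref{lem:scales} and (F2) now give
\begin{equation}\label{eq:free}
\Rad_\ell\lesssim(B+L)\sqrt{N/S}.
\end{equation}

\paragraph{The factorization bound.}
Let $R<\infty$. Put $\rho^2=R$ for distance HOE, and $\rho^2=\omega(R)$ for the other models. We claim that for each $z\in\Dom_R$ there are vectors of norm at most $2\rho$ with
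\[
f(d_{ij})-f(0)=\langle\alpha_i,\beta_j\rangle .
\]
In every model except cosh HOE, $f(d_{ij})=\|q_i-q_j\|^2$ with $\|q_n\|\le\rho$. For squared EOE take $q_n=z_n$. For the two distance models, apply \eqref{eq:neg} to $o,z_1,\dots,z_N$ and translate the image of $o$ to zero. Then take
\[
\alpha_i=(\|q_i\|^2/\rho,\ \rho,\ \sqrt2q_i),\qquad \beta_j=(\rho,\ \|q_j\|^2/\rho,\ -\sqrt2q_j).
\]
For cosh HOE we have $\|\vec z_n\|\le\rho$, and $r_n=z_n^0-1$ satisfies $0\le r_n\le\min\{\rho,\rho^2/2\}$. Take
\[
\alpha_i=(r_i,\ r_i/\rho,\ \rho,\ \vec z_i),\qquad \beta_j=(r_j,\ \rho,\ r_j/\rho,\ -\vec z_j).
\]
This proves the claim. By (F5) and (F6a), any fixed sequence of pairs $\{m_s,n_s\}$ satisfies
\[
\Rad[f(d_{m_sn_s})-f(0)]\le\frac{8\rho^2}S\,\E\max_{a,b\in\{\pm1\}^N}\sum_s\sigma_sa_{m_s}b_{n_s}\lesssim\rho^2\sqrt{N/S}.
\]
Remove $\ell$ by (F2) with $k=1$, and apply this estimate to $(e_s)$ and to $(e'_s)$. We obtain
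\begin{equation}\label{eq:factor}
\Rad_\ell\lesssim L\rho^2\sqrt{N/S}.
\end{equation}

\paragraph{The dimension bound.}
A rotation about $o$ moves any configuration into a fixed subspace of dimension $D\wedge N$, so $O(N(D\wedge N))$ coordinates describe its distances. Let $Q_e=\cosh d_e$ in the hyperbolic models and $Q_e=d_e^2$ in the Euclidean ones. This is a quadratic polynomial in the coordinates. With $Q=Q_{e_s}$ and $Q'=Q_{e'_s}$, the condition $x_s(z)>\theta$ takes one of the forms
\[
Q-Q'>\theta,\qquad \sqrt Q-\sqrt{Q'}>\theta,\qquad
Q+\sqrt{Q^2-1}>\kappa\bigl(Q'+\sqrt{Q'^2-1}\bigr),
\]
where $\kappa=\exp\theta$. Each form defines a fixed semialgebraic subset of $\Real^3$. By quantifier elimination it is a fixed Boolean combination of polynomial inequalities in $Q$, $Q'$ and $\theta$ or $\kappa$. As $\ell$ is monotone and continuous, (F4) and (F3) yield
\begin{equation}\label{eq:dim}
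\Rad_\ell\lesssim B\sqrt{(D\wedge N)N/S}.
\end{equation}

\paragraph{Combining the bounds.}
For distance HOE, use \eqref{eq:factor} when $R\le1$, where $R\le2\tanh R$. Use \eqref{eq:free} when $R>1$, where $1\le2\tanh R$. For the other models use \eqref{eq:factor}; there is nothing to prove if $\omega=\infty$. In all cases $\Rad_\ell\lesssim(B+L\omega(R))\sqrt{N/S}$. Together with \eqref{eq:dim}, this proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:lower}}
We apply Assouad's hypercube method to the standard configuration for margin lower bounds, in which sign vectors are tested against coordinate vectors \citep[compare][]{arvanitakis}. Write $\ell=B/2+\chi$. The function $\chi$ is odd and nondecreasing, $|\chi|\le B/2$, and $\chi(x)=B/2$ when $Lx\ge B/2$. Write $\omega=\omega(R)$ and set
\[
m=\begin{cases}1&\text{if }L\omega<B,\\
\min\{\lfloor(L\omega/B)^2\rfloor,\ D,\ \lfloor N/2\rfloor\}&\text{otherwise},\end{cases}
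\qquad \eta=2^{-7}\min\{1,\sqrt{mN/S}\}.
\]
In the first case $\Lambda\le2B$. In the second, $\Lambda\le2B\sqrt{(L\omega/B)^2\wedge D\wedge N}\le2B\sqrt{3m}$. Hence
\begin{equation}\label{eq:m}
B\sqrt m\ge\Lambda/4 .
\end{equation}

\paragraph{The distributions.}
Split $[N]$ into sets $P$ and $Q$ of sizes $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$. Divide $Q$ into $m$ groups of size at most $\lceil|Q|/m\rceil\le N/m$, and let $g(b)\in[m]$ be the group of $b\in Q$. For $\beta\in\{\pm1\}^{P\times[m]}$, define a symmetric function $\tau$ by $\tau_{ab}=\beta_{a,g(b)}$ for $a\in P$, $b\in Q$, and by $\tau=0$ on all other pairs. Draw $t=(i,j,k)$ uniformly, and let
\[
X_\beta(t)=\tau_{ij}-\tau_{ik},\qquad \Prob_\beta[y=+1\mid t]=\frac{1+\eta X_\beta(t)}2\in\Bigl[\frac14,\frac34\Bigr].
\]
Assumption~\ref{ass:link} holds. Indeed, take $\Delta_e=4+\tau_e+\zeta_e$ with distinct $\zeta_e\in(0,1/4)$, and $F(x)=(1+\eta\,\nu(x))/2$, where $\nu(x)$ is a nearest point to $x$ in $\{-2,-1,0,1,2\}$. The risk under $\beta$ is
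\begin{equation}\label{eq:gain}
\Risk_\beta(h)=B/2-\eta\,G_\beta(h),\qquad G_\beta(h)=\E_t\bigl[X_\beta(t)\chi(h(t))\bigr].
\end{equation}
From now on $\beta$ is uniformly random.

\paragraph{A good configuration.}
Let $\mathbf b_1,\dots,\mathbf b_m\in\Real^D$ be orthonormal. Place every entity at distance $R$ from $o$. Give $b\in Q$ the direction $\mathbf b_{g(b)}$, and give $a\in P$ the direction $-m^{-1/2}\sum_g\beta_{a,g}\mathbf b_g$. Call the resulting hypothesis $h_\beta$. For $a\in P$ and $b\in Q$,
\[
\cosh d_{ab}=\cosh^2R+\frac{\tau_{ab}\sinh^2R}{\sqrt m}\ \text{ in }\Loid^D,\qquad
d_{ab}^2=2R^2\Bigl(1+\frac{\tau_{ab}}{\sqrt m}\Bigr)\ \text{ in }\Real^D .
\]
Hence $f(d_{ab})=\mu+\gamma\tau_{ab}$ for constants $\mu$ and $\gamma>0$ that do not depend on $\beta$.

We claim that $\gamma\ge\omega/\sqrt{2m}$. This is immediate for cosh HOE and squared EOE. For distance EOE it follows from $\sqrt{1+u}-\sqrt{1-u}\ge u$ on $[0,1]$. For distance HOE, the derivative $(u^2-1)^{-1/2}$ of $\operatorname{arcosh}u$ is convex, so its mean over an interval is at least its value at the midpoint. This gives
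\[
\gamma\ge\frac{\sinh^2R}{\sqrt m\sqrt{\cosh^4R-1}}=\frac{\sinh R}{\sqrt{m(\cosh^2R+1)}}\ge\frac{\tanh R}{\sqrt{2m}} .
\]
If $m\ge2$, then $m\le(L\omega/B)^2$ and so $L\gamma\ge B/\sqrt2$. If $m=1$, then $d_{ab}\in\{0,2R\}$ and $\gamma=(f(2R)-f(0))/2$, so $L\gamma\ge B/4$ by \eqref{eq:range}. In both cases $\chi(2\gamma)=B/2$.

Replacing $\beta$ by $-\beta$ preserves all distances within $P$ and within $Q$. Therefore $h_\beta-h_{-\beta}=2\gamma X_\beta$, and at every triplet
\[
X_\beta\chi(h_\beta)+X_{-\beta}\chi(h_{-\beta})=X_\beta\bigl(\chi(h_\beta)-\chi(h_{-\beta})\bigr)\ge0 .
\]
So every triplet contributes a nonnegative amount to $\E_\beta G_\beta(h_\beta)$. The triplets with $i\in Q$ and $j,k\in P$ form a fraction
\[
\frac{|Q|\,|P|\,(|P|-1)}{N(N-1)(N-2)}\ge\frac18
\]
of all triplets. On each of them $h_\beta=\gamma X_\beta$, and $|X_\beta|$ is $0$ or $2$ with equal probability, so $\E_\beta[X_\beta\chi(h_\beta)]=B/2$. We conclude that
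\begin{equation}\label{eq:good}
\E_\beta G_\beta(h_\beta)\ge B/16 .
\end{equation}

\paragraph{An arbitrary estimator.}
Flipping one coordinate of $\beta$ changes $\tau$ on at most $N/m$ pairs. A given pair equals $\{i,j\}$ or $\{i,k\}$ with probability $4/(N(N-1))\le6/N^2$. Hence the flip affects the triplet with probability at most $6/(mN)$. It then changes $X_\beta(t)$ by at most $2$, since the two terms cancel when both carry the flipped coordinate. The label probability therefore moves by at most $\eta$.

The Kullback--Leibler divergence between Bernoulli laws with means $p$ and $q$ is at most $(p-q)^2/(q(1-q))$. So the divergence between the two laws of the sample is at most
\[
S\cdot\frac6{mN}\cdot\frac{16\eta^2}3=\frac{32S\eta^2}{mN}.
\]
By Pinsker's inequality, their total variation distance is at most $4\eta\sqrt{S/(mN)}\le1/32$. The values of $\chi$ lie in an interval of length $B$. Conditioning on the other coordinates of $\beta$, we get
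\[
\bigl|\E[\beta_{a,g}\,\chi(\hat h(t))]\bigr|\le\frac12\cdot\frac B{32}
\]
for every fixed $a$, $g$ and $t$. Each $X_\beta(t)$ is a signed sum of at most two coordinates of $\beta$, so $\E\,G_\beta(\hat h)\le B/32$.

By \eqref{eq:gain} and \eqref{eq:good}, the expected excess risk averaged over $\beta$ is at least
\[
\eta\Bigl(\frac B{16}-\frac B{32}\Bigr)=2^{-12}\min\bigl\{B,\ B\sqrt{mN/S}\bigr\}.
\]
Some $\beta$ attains at least the average, and \eqref{eq:m} finishes the proof.\qed

\section{Proof of Theorem~\ref{thm:mean}}
We keep the reduction of Section~\ref{app:upper}, so it suffices to bound $\E\Rad_\ell$. Put $\rho^2=\cosh(2C)$. As a vector in $\Real^{1+D}$, each point has $\|z_n\|^2=2\cosh^2d(o,z_n)-1$. Hence $\sum_n\|z_n\|^2\le N\rho^2$ on $\Dom_R^C$. Also $\cosh d_{ij}=\langle z_i,Jz_j\rangle$ with $J=\operatorname{diag}(1,-1,\dots,-1)$.

Let $\mathcal Z$ be any bounded set of configurations, and remove $\ell$ by (F2). The labels, and any exchange of $j_s$ with $k_s$, can then be absorbed into the signs $\sigma_s$. We may therefore take $(i_s,j_s,k_s)$ uniform among ordered triples of distinct entities. Splitting the hypothesis into its two terms shows that the expected complexity of the loss over $\mathcal Z$ is at most
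\begin{equation}\label{eq:matrix}
\frac{2\sqrt2L}S\,\E\sup_{z\in\mathcal Z}\sum_{i,j}M_{ij}\langle z_i,Jz_j\rangle,
\qquad M_{ij}=\sum_s\sigma_s\one[(i_s,j_s)=(i,j)],
\end{equation}
where the $(i_s,j_s)$ are independent uniform ordered pairs of distinct entities.

\paragraph{First estimate.}
For $\mathcal Z=\Dom_R^C$, the supremum in \eqref{eq:matrix} is at most $N\rho^2\|M\|_{\rm op}$. Condition on the pairs, and let $m_{ij}$ count the occurrences of $(i,j)$. By Jensen's inequality, $\E_\sigma\|M\|_{\rm op}$ is at most $\sqrt{\pi/2}$ times the same expectation with standard Gaussians in place of the signs. The entries are then independent centred Gaussians with variances $m_{ij}$. For such a matrix, \citet[Theorem~3.1]{bandeira} bound the expected norm by an absolute constant times
\[
\max_i\Bigl(\sum_jm_{ij}\Bigr)^{1/2}+\max_j\Bigl(\sum_im_{ij}\Bigr)^{1/2}+\Bigl(\max_{i,j}m_{ij}\,\ln N\Bigr)^{1/2}.
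\]
The row and column sums are binomial with mean $S/N$, and each $m_{ij}$ is binomial with mean at most $2S/N^2$. By (F6c),
\[
\E\|M\|_{\rm op}\lesssim\sqrt{S/N+\ln N}+\sqrt{(S/N^2+\ln N)\ln N}\lesssim\sqrt{S/N}+\ln N .
\]
Therefore
\begin{equation}\label{eq:first}
\E\Rad_\ell\lesssim L\rho^2\Bigl(\sqrt{\frac NS}+\frac{N\ln N}S\Bigr).
\end{equation}

\paragraph{Second estimate.}
We show that
\begin{equation}\label{eq:second}
\E\Rad_\ell\lesssim(L\rho^2+B)\sqrt{N/S}.
\end{equation}
Since $\Rad_\ell\le B$, we may assume that $K=\sqrt{S/N}\ge1$. Given $z$, move to $o$ every point with $\|z_n\|^2>K\rho^2$. At most $N/K$ points move. The loss changes only on triplets that contain one of them, and by at most $B$. The number of sampled triplets that meet a fixed set of at most $N/K$ entities is binomial with mean at most $3S/K$. There are at most $2^N$ such sets. By (F6c), the truncation changes the expected complexity by at most
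\[
\frac BS\Bigl(\frac{6S}K+N\Bigr)\le7B\sqrt{N/S}.
\]

Let $\mathcal Z$ be the set of truncated configurations. Since $\|o\|=1$, their vectors of norms $(\|z_n\|)_n$ lie in the symmetric convex body
\[
\mathcal K=\{a\in\Real^N:\ \|a\|^2\le N\rho^2,\ \max_na_n^2\le K\rho^2\}.
\]
Applying (F5) to the matrix $(M_{ij}\|z_i\|\|z_j\|)$ bounds the supremum in \eqref{eq:matrix} by $2\max_{a,b\in\mathcal K}a^\top Mb$. We estimate this as in the ``light pairs'' argument for sparse random graphs \citep{feige}. In the norm whose unit ball is $\mathcal K$, the volume bound gives a $1/4$-net $\mathcal N\subset\mathcal K$ with at most $9^N$ points. By bilinearity, the maximum over $\mathcal K\times\mathcal K$ is at most twice the maximum over $\mathcal N\times\mathcal N$. For fixed $a,b\in\mathcal K$, the summands of $a^\top Mb=\sum_s\sigma_sa_{i_s}b_{j_s}$ are independent, centred and bounded by $K\rho^2$. Each has variance at most $\|a\|^2\|b\|^2/(N(N-1))\le2\rho^4$. By (F6b),
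\[
\E\max_{a,b\in\mathcal K}a^\top Mb\lesssim\rho^2\sqrt{SN}+K\rho^2N=2\rho^2\sqrt{SN}.
\]
Substituting into \eqref{eq:matrix} proves \eqref{eq:second}. The theorem follows by using the smaller of \eqref{eq:first} and \eqref{eq:second} in \eqref{eq:twosided}.\qed

\end{document}
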